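\documentclass[10pt,journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{Correlation Inequalities for Multicast under\\ Random Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source uses Random Linear Network Coding to send $K$ packets, in $N$ transmissions, to $L$ users over independent memoryless erasure links. We ask whether the users remain positively correlated after their obvious common cause of failure, a rank-deficient generator matrix, is removed. We prove that, given a full-rank generator matrix, the probability that all users decode is at least the product of their individual probabilities. This holds for every field size $q$, all $N\ge K$, any $L$ and arbitrary unequal erasure rates. The resulting closed-form bound exceeds the usual product formula by a factor exponential in $L$, and its error is at most $18L^2/(qN)$. We also prove the product inequality for systematic codes, whose published derivation relies on a matrix lemma that we show to be false over every finite field. Positive correlation does not extend to groups of users: for binary codes with $K=6$ and $N=11$, the success of one large group can make the success of another exponentially less likely.
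\end{abstract}

\section{Introduction}

Under \emph{Random Linear Network Coding} (RLNC) \cite{Ho}, a source protects a message of $K$ packets by transmitting random linear combinations of them. A user decodes when the coefficient vectors it has received span the whole space. In multicast, the figure of merit is the \emph{probability of successful delivery}, that is, the probability that every user decodes.

All users sample the columns of one random generator matrix, so their outcomes are dependent even when their links are independent. One cause of this dependence is plain: if the matrix is rank-deficient, everybody fails. What remains when that cause is removed is less clear. Users with the same packet erasure rate (PER) agree on which codes are good, and Jensen's inequality makes them positively correlated. Users with different PERs need not agree. A user on a good link wants a large minimum distance, while a user on a poor link wants many information sets.

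Many analyses, such as the delay study \cite{Xie}, treat the users as independent. The probability of successful delivery is known exactly for one user \cite{Trullols,Jones} and, for non-systematic codes, for two \cite{Relay}. A related two-set calculation gives the variance of the error probability of a random parity-check code \cite{Chan}. The closest work to ours is that of Tsimbalo, Tassi and Piechocki \cite{TTP}, who considered any number of users. They stated that the product of the single-user probabilities is a lower bound, for both non-systematic and systematic codes. For non-systematic codes they also proposed a refined bound, which accounts for the packets received by all users.

All of these bounds are derived in \cite{TTP} from a lemma asserting positive correlation for every fixed pattern of receptions. Example~\ref{ex:false} below shows that the lemma is false. To our knowledge, this leaves even the ordinary product bound without a proof for an arbitrary number of users with unequal PERs.

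For independent memoryless links, this paper contributes the following.
\begin{itemize}
\item For non-systematic RLNC, we prove the product inequality \emph{conditionally on the generator matrix having full rank} (Theorem~\ref{th:nsys}). If $\rho<1$ is the probability of full rank, this improves the product bound of \cite{TTP} by the factor $\rho^{1-L}$. The field size, code parameters, number of users and PERs are arbitrary.
\item For systematic RLNC, we prove the product inequality stated in \cite{TTP}, in the same generality (Theorem~\ref{th:sys}).
\item We show that both bounds have error $O(L^2/(qN))$, uniformly in $K$ and the PERs (Theorem~\ref{th:acc}). By contrast, for each fixed $L\ge3$ there is a regime with $K\to\infty$ in which the refined expression of \cite{TTP} stays a constant below our bound.
\item We exhibit two groups of users whose successes are negatively correlated (Theorem~\ref{th:groups}). The decoding events are therefore not associated in general, which rules out the usual route to product bounds.
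\end{itemize}

Section~\ref{sec:model} gives the model and the background. The inequalities are derived in Section~\ref{sec:theory} and evaluated in Section~\ref{sec:num}. Section~\ref{sec:concl} lists open questions. An estimate needed only for the binary field is proved in Appendix~A.

\section{System Model and Background}\label{sec:model}

Let $N\ge K\ge1$, $r=N-K$ and $[n]=\{1,\ldots,n\}$. The source encodes with a matrix $\mathbf G\in\F_q^{K\times N}$, one column per transmission. User $j\in[L]$ loses each packet with probability $\epsilon_j$, independently of all other losses and of $\mathbf G$. A set $U\subseteq[N]$ \emph{spans} if the corresponding columns have rank $K$. A user decodes if the set it receives spans.

We use three distributions of $\mathbf G$. Under $\E$, the matrix is uniform (non-systematic RLNC). Under $\E^\circ$, it is uniform among matrices of rank $K$. Under $\E^*$, it is $[\mathbf I\,|\,\mathbf A]$ with $\mathbf A$ uniform in $\F_q^{K\times r}$ (systematic RLNC). Variances and covariances carry the same superscripts. A plain $\E$ is also used for auxiliary random variables. Table~\ref{tab:not} collects the notation.

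\begin{table}[t]
\centering
\caption{Main notation.}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
$K$, $N$, $r$ & Numbers of source packets, transmissions and redundant packets\\ \hline
$\eta_n$ & $\prod_{i=1}^n(1-q^{-i})$, with $\eta_0=1$\\ \hline
$\gb nk$ & Number of $k$-dimensional subspaces of $\F_q^n$\\ \hline
$\rho$ & Probability that a uniform $\mathbf G$ has rank $K$\\ \hline
$p_m(\mathbf G)$ & Fraction of the $m$-subsets of $[N]$ that span\\ \hline
$P(\epsilon)$, $P^*(\epsilon)$ & Single-user decoding probability, non-systematic and systematic\\ \hline
$P_L(\boldsymbol\epsilon)$, $P_L^*(\boldsymbol\epsilon)$ & Probability that all $L$ users decode, non-systematic and systematic\\ \hline
\end{tabular}
\end{table}

A uniform $k\times m$ matrix with $m\ge k$ has rank $k$ with probability $\mathbb P(m,k)=\eta_m/\eta_{m-k}$. In particular, $\rho=\eta_N/\eta_r$. The sequence $\eta_n$ decreases to a limit $\eta_\infty>0.2887$. Since $\mathbb P(m,k)\ge1-\sum_{i>m-k}q^{-i}$,
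\begin{equation}\label{eq:half}
\mathbb P(m,k)\ge\tfrac12\qquad\text{if } q\ge3 \text{ or } m>k.
\end{equation}

The fraction $p_m(\mathbf G)$ is non-decreasing in $m$. It is positive for $m\ge K$ whenever $\mathbf G$ has rank $K$. Given $\mathbf G$, a user with PER $\epsilon$ decodes with probability
\begin{equation}\label{eq:f}
f_\epsilon(\mathbf G)=\sum_{m=K}^N\binom Nm(1-\epsilon)^m\epsilon^{N-m}p_m(\mathbf G).
\end{equation}
Replacing $p_m$ by $\mathbb P(m,K)$ in \eqref{eq:f} gives $P(\epsilon)$. The users are independent given $\mathbf G$, so
\begin{equation}\label{eq:PL}
P(\epsilon)=\rho\,\E^\circ f_\epsilon,\qquad
P_L(\boldsymbol\epsilon)=\rho\,\E^\circ\prod_{j}f_{\epsilon_j},\qquad
P_L^*(\boldsymbol\epsilon)=\E^*\prod_{j}f_{\epsilon_j}.
\end{equation}

The two versions of RLNC are related as follows. Condition a uniform $\mathbf G$ on a given $K$-set spanning, multiply by the inverse of that submatrix, and permute the columns. This produces the systematic distribution and changes no $p_m$. Averaging over the $K$-sets gives, for every function $F$ of $(p_K,\ldots,p_N)$,
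\begin{equation}\label{eq:tilt}
\E^*F=\E^\circ[p_KF]\,/\,\E^\circ p_K.
\end{equation}

Lemma~3.1 of \cite{TTP} asserts that, for any fixed sets $U_1,\ldots,U_L$, the probability that all of them span is at least the product of the individual probabilities. It is applied there to both versions of RLNC, and it fails for both over every field.

\begin{example}\label{ex:false}
Let $K=2$ and $x=1/q$, and give each pair of packets to one user. All users decode when the columns are non-zero and pairwise non-proportional.

For a non-systematic code with $N=8$, this has probability $(1-x)^8(1+x)\prod_{k=1}^6(1-kx)$, which is zero for $q\le5$. The product of the $28$ individual probabilities is $(1-x)^{56}(1+x)^{28}$. For $q\ge7$, the logarithm of the ratio of the two is
\[
\sum_{n\ge1}\frac{x^n}{n}\Bigl(48+27(-1)^n-\sum_{k=1}^6k^n\Bigr)<0,
\]
because the first coefficient is zero and all later ones are negative.

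For a systematic code with $N=4$, all six users decode with probability $(1-x)^3(1-2x)$. The product is $(1-x)^3(1-2x+2x^3-x^4)$, which is larger.
\end{example}

A valid proof of a product bound must therefore use the randomness of the receptions.

\section{Proposed Theoretical Framework}\label{sec:theory}

By \eqref{eq:f} and \eqref{eq:PL}, it suffices to study products of the variables $p_m$. We first reduce an inequality for such a product to conditions on pairs of users. We then check those conditions, starting with systematic codes because the binary non-systematic case depends on them.

The reduction changes the measure by one factor and applies Jensen's inequality to the logarithm of the others. This step is borrowed from the logarithmic calculus of Li and Szegedy \cite{LS}.

\begin{lemma}\label{lem:pivot}
Let $X_1,\ldots,X_L$ be positive random variables of mean one on a finite probability space. Suppose that each $X_j$ with $j\ge2$ is constant, or equals $X_1$, or admits a number $\lambda_j>0$ such that
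\begin{equation}\label{eq:pivot}
X_1\le2\lambda_j\min(1,X_j)\qquad\text{and}\qquad \Cov(X_1,X_j)\ge\lambda_j\Var(X_j).
\end{equation}
Then $\E\prod_jX_j\ge1$.
\end{lemma}
\begin{IEEEproof}
Put $\varphi(x)=x-1-\ln x=\int_1^x\frac{u-1}{u}\,du\ge0$. In the integral $u\ge\min(1,x)$, so $\min(1,x)\varphi(x)\le(x-1)^2/2$. Hence \eqref{eq:pivot} gives
\[
\E[X_1\ln X_j]=\Cov(X_1,X_j)-\E[X_1\varphi(X_j)]\ge\Cov(X_1,X_j)-\lambda_j\Var(X_j)\ge0.
\]
We also have $\E[X_1\ln X_j]\ge0$ if $X_j\equiv1$, and if $X_j=X_1$ since $x\ln x\ge x-1$. Jensen's inequality for the measure with density $X_1$ now gives
$\E\prod_jX_j\ge\exp\bigl(\sum_{j\ge2}\E[X_1\ln X_j]\bigr)\ge1$.
\end{IEEEproof}

The variable $X_1$ will belong to the user holding the fewest packets. To compare covariances, we need a formula for two overlapping submatrices in which all terms are non-negative. The character sum behind it is classical \cite{Delsarte}.

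\begin{lemma}\label{lem:two}
Let $\mathbf A$ be a uniform matrix over $\F_q$. Let $I,I'$ be sets of rows and $J,J'$ sets of columns, with $|I|\le|J|=b$ and $|I'|\le|J'|=b'$. Let $S$ and $S'$ be the events that $\mathbf A[I,J]$ and $\mathbf A[I',J']$, respectively, have independent rows. Then
\begin{equation}\label{eq:two}
\frac{\Pr[S\cap S']}{\Pr[S]\Pr[S']}=1+\sum_{k=1}^{\min(|I|,|I'|)}c_k(b')\gb{|I\cap I'|}{k}\frac{\gb{|J\cap J'|}{k}}{\gb bk},
\qquad c_k(b')=\frac{q^{\binom k2}}{\prod_{i=0}^{k-1}(q^{b'-i}-1)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a non-trivial additive character $\chi$ of $\F_q$ and put $\hat S(\mathbf M)=\E[\chi(\sum_{u,v}M_{uv}A_{uv})\mid S]$. By Parseval's identity, the left-hand side of \eqref{eq:two} is $\sum_{\mathbf M}\hat S(\mathbf M)\overline{\hat S'(\mathbf M)}$.

The coefficient $\hat S(\mathbf M)$ vanishes unless $\mathbf M$ is supported on $I\times J$. In that case, invariance under row and column operations shows that it depends only on the rank $k$ of $\mathbf M$. It equals the mean of $\chi(B_{11}+\cdots+B_{kk})$ over the $k\times b$ matrices $\mathbf B$ of rank $k$. By M\"obius inversion over the subspaces $X\subseteq\F_q^k$,
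\[
\mathbf 1[\operatorname{rank}\mathbf B=k]=\sum_X(-1)^{\dim X}q^{\binom{\dim X}2}\,\mathbf 1[X\mathbf B=0].
\]
The character sums to zero over $\{\mathbf B:X\mathbf B=0\}$ unless $X=\F_q^k$, when it sums to one. There are $q^{\binom k2}\prod_{i=0}^{k-1}(q^{b-i}-1)$ matrices $\mathbf B$ of rank $k$, so
\[
\hat S(\mathbf M)=(-1)^k\Big/\prod_{i=0}^{k-1}(q^{b-i}-1).
\]
Finally, the common block carries $\gb{|I\cap I'|}kq^{\binom k2}\prod_{i=0}^{k-1}(q^{|J\cap J'|-i}-1)$ matrices of rank $k$. Summing over $k$ gives \eqref{eq:two}.
\end{IEEEproof}

When $J$ is random, the last factor in \eqref{eq:two} decreases on average as $b$ grows.

\begin{lemma}\label{lem:H}
Fix a $b'$-subset $J'$ of $[R]$ and $1\le k\le b'$. Put $H(b)=\E\gb{|J\cap J'|}k/\gb bk$, where $J$ is a uniform $b$-subset of $[R]$. Then, for $k\le b<R$,
\[
H(b)\ge\Bigl(1+\frac{R-b'}{3(R-1)}\Bigr)H(b+1).
\]
\end{lemma}
\begin{IEEEproof}
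The support of a subspace is the set of coordinates that do not vanish identically on it. For $\beta\ge k$, a uniform $k$-dimensional subspace of $\F_q^\beta$ has mean support size
\[
s(\beta)=\beta\Bigl(1-\gb{\beta-1}k\Big/\gb\beta k\Bigr)=(1-q^{-k})\Bigl(\beta+\frac{\beta}{q^\beta-1}\Bigr).
\]
The sequence $\beta/(q^\beta-1)$ drops by at most $1/2$ per step if $q\ge3$. For $q=2$ it is $1,\frac23,\frac37,\frac4{15},\ldots$ and drops by at most $1/3$. In both cases, $s(\beta+1)-s(\beta)\ge1/3$.

Let $n=b+1$. Choose a uniform $n$-set $J$ and a uniform $k$-dimensional subspace $Y\subseteq\F_q^J$. Put $\beta=|J\cap J'|$, and let $t$ be the support size of $Y$. Write $\tilde\E$ for expectation conditional on the support lying in $J'$, an event of probability $H(n)$.

Delete a uniform element of $J$. On average, $\gb\beta k(n-s(\beta))/n$ of the $k$-dimensional subspaces supported in $J\cap J'$ avoid it. Likewise, $\gb bk=\gb nk(n-s(n))/n$. Therefore
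\[
\frac{H(b)}{H(n)}=\frac{n-\tilde\E s(\beta)}{n-s(n)}\ge1+\frac{\tilde\E[n-\beta]}{3(n-s(n))}.
\]
Given the support of $Y$, the rest of $J$ is a uniform $(n-t)$-subset of the other $R-t$ coordinates. Moreover, $\tilde\E t=\tilde\E s(\beta)\le s(n)$. The lemma follows from
\[
\tilde\E[n-\beta]=\tilde\E\Bigl[(n-t)\frac{R-b'}{R-t}\Bigr]\ge\frac{R-b'}{R-1}\,(n-s(n))
\]
when $b'<R$. When $b'=R$, we have $H\equiv1$.
\end{IEEEproof}

\subsection{Systematic RLNC}\label{sec:sys}

For $0\le d\le r$, put $\pi_d=\E^*p_{K+d}$ and $g_d=p_{K+d}/\pi_d$. A set of $K+d$ packets is described by the set $I\subseteq[K]$ of source packets it misses and the set $J\subseteq[r]$ of coded packets it contains. If $|I|=a$, then $|J|=a+d$. The set spans exactly when $\mathbf A[I,J]$ has independent rows. Thus
\begin{equation}\label{eq:pi}
\pi_d=\sum_ah_d(a)\frac{\eta_{a+d}}{\eta_d},\qquad h_d(a)=\binom Ka\binom r{a+d}\Big/\binom N{K+d}.
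\end{equation}
Let $a_d$ be a random variable with law proportional to $h_d(a)\eta_{a+d}$. It counts the source packets missed by a user who holds $K+d$ packets and decodes. For $d<r$, let $\hat a_d$ have the size-biased law, proportional to $a\,h_d(a)\eta_{a+d}$.

\begin{lemma}\label{lem:couple}
The variables $a_d$ can be coupled so that $a_d$ is non-increasing in $d$ and $a_d+d$ is non-decreasing in $d$. The same holds for the variables $\hat a_d$.
\end{lemma}
\begin{IEEEproof}
The weights are $w_d(a)=a^\iota\binom Ka\binom r{a+d}\eta_{a+d}$, with $\iota=0$ and $\iota=1$, respectively. On the union of the supports being compared,
\[
\frac{w_{d+1}(a)}{w_d(a)}=(r-a-d)\,\frac{1-q^{-(a+d+1)}}{a+d+1},\qquad
\frac{w_{d+1}(a-1)}{w_d(a)}=\frac{a-\iota}{K-a+1}.
\]
The first ratio is non-increasing in $a$. The second is non-decreasing, with value $+\infty$ at $a=K+1$. A monotone likelihood ratio implies stochastic order, so $a_{d+1}\le a_d\le a_{d+1}+1$ stochastically, and likewise for $\hat a_d$. Evaluating all the quantile functions at one uniform variable realises these inequalities simultaneously.
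\end{IEEEproof}

\begin{lemma}\label{lem:mono}
For each $0\le e\le r$, the covariance $\Cov^*(g_d,g_e)$ is non-increasing in $d$.
\end{lemma}
\begin{IEEEproof}
Draw a set of $K+e$ packets with probability proportional to its probability of spanning, and describe it by $(I',J')$. For $a\le\min(K,b)$ and $b\le r$, draw independently a uniform $a$-set $I\subseteq[K]$ and a uniform $b$-set $J\subseteq[r]$. Let $\Phi(a,b)\ge0$ be the mean of the sum over $k$ in \eqref{eq:two}. Expanding $\E^*[g_dg_e]$ over pairs of packet sets gives
\begin{equation}\label{eq:cov}
\Cov^*(g_d,g_e)=\E\,\Phi(a_d,a_d+d).
\end{equation}

The factor $\gb{|I\cap I'|}k$ counts the $k$-dimensional subspaces of $\F_q^{I'}$ whose support lies in $I$. A support of size $s\ge1$ lies in $I$ with probability $\binom as/\binom Ks$, and $\binom as/a$ is non-decreasing in $a$. Hence
\begin{equation}\label{eq:a}
\Phi(0,b)=0,\qquad \Phi(a,b)/a\ \text{ is non-decreasing in } a\ge1.
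\end{equation}
Since $|J'|\le K+e$, Lemma~\ref{lem:H} with $R=r$ gives
\begin{equation}\label{eq:b}
\Phi(a,b)\ge\theta\,\Phi(a,b+1),\qquad
\theta=\begin{cases}1+\dfrac{r-K-e}{3(r-1)}&\text{if } r>K+e,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
So $\Phi$ is non-decreasing in $a$ and non-increasing in $b$. The claim follows from \eqref{eq:cov} and Lemma~\ref{lem:couple}.
\end{IEEEproof}

Lemma~\ref{lem:mono} permits $\lambda_j=1$ in \eqref{eq:pivot}. That is enough unless $q=2$ and some user holds exactly $K$ packets. The next lemma covers this remaining case.

\begin{lemma}\label{lem:bin}
Let $q=2$ and $d\ge1$, and suppose that $g_d$ is not constant. Then $\lambda=\Cov^*(g_0,g_d)/\Var^*(g_d)$ satisfies $g_0\le2\lambda\min(1,g_d)$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~A.
\end{IEEEproof}

\begin{theorem}\label{th:sys}
For every $q$, all $N\ge K$ and all $m_1,\ldots,m_L\in\{K,\ldots,N\}$, we have $\E^*\prod_jp_{m_j}\ge\prod_j\E^*p_{m_j}$. Consequently, for arbitrary PERs,
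\begin{equation}\label{eq:sys}
P_L^*(\boldsymbol\epsilon)\ge\prod_{j=1}^LP^*(\epsilon_j).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $m_j=K+d_j$ with $d_1\le\cdots\le d_L$, and take $X_j=g_{d_j}$ in Lemma~\ref{lem:pivot}. If $q\ge3$ or $d_1\ge1$, then $\pi_{d_1}\ge1/2$ by \eqref{eq:half} and \eqref{eq:pi}. Therefore
\begin{equation}\label{eq:easy}
X_1\le2p_{m_1}\le2\min(1,p_{m_j})\le2\min(1,X_j).
\end{equation}
Together with Lemma~\ref{lem:mono}, this is \eqref{eq:pivot} with $\lambda_j=1$. If $q=2$ and $d_1=0$, the hypothesis of Lemma~\ref{lem:pivot} follows from Lemma~\ref{lem:bin}. This proves the first claim. Multiplying it by the binomial weights in \eqref{eq:f} and summing over $m_1,\ldots,m_L$ gives \eqref{eq:sys}.
\end{IEEEproof}

\subsection{Non-systematic RLNC}

We can now answer the question raised in the introduction. Put $g_d^\circ=p_{K+d}/\E^\circ p_{K+d}$.

\begin{lemma}\label{lem:mono2}
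The covariance $\Cov^\circ(g_d^\circ,g_e^\circ)$ is non-negative and non-increasing in each of $d$ and $e$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:two} to a uniform $\mathbf G$, with $I=I'=[K]$, and average over $|J|=m$ and $|J'|=m'$. Lemma~\ref{lem:H} with $R=N$ shows that $\E[p_mp_{m'}]/(\E p_m\,\E p_{m'})$ is non-increasing in $m\ge K$. Every $p_m$ vanishes on rank-deficient matrices, so replacing $\E$ by $\E^\circ$ multiplies this ratio by $\rho$. This gives monotonicity. Non-negativity follows because $g_r^\circ\equiv1$.
\end{IEEEproof}

\begin{theorem}\label{th:nsys}
For every $q$, all $N\ge K$ and all $m_1,\ldots,m_L\in\{K,\ldots,N\}$, we have $\E^\circ\prod_jp_{m_j}\ge\prod_j\E^\circ p_{m_j}$. Consequently, for arbitrary PERs,
\begin{equation}\label{eq:main}
P_L(\boldsymbol\epsilon)\ge B_L(\boldsymbol\epsilon):=\rho^{\,1-L}\prod_{j=1}^LP(\epsilon_j).
\end{equation}
\end{theorem}
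\begin{IEEEproof}
Order the $d_j=m_j-K$ as before and take $X_j=g_{d_j}^\circ$. If $q\ge3$ or $d_1\ge1$, then $\E^\circ p_{m_1}=\mathbb P(m_1,K)/\rho\ge1/2$. Hence \eqref{eq:easy} holds, and Lemmas~\ref{lem:pivot} and~\ref{lem:mono2} give the first claim.

If $d_1=0$, we use \eqref{eq:tilt}, Theorem~\ref{th:sys}, \eqref{eq:tilt} again, and Lemma~\ref{lem:mono2}:
\[
\E^\circ\Bigl[g_0^\circ\prod_{j\ge2}X_j\Bigr]=\E^*\prod_{j\ge2}X_j\ge\prod_{j\ge2}\E^*X_j=\prod_{j\ge2}\E^\circ[g_0^\circ X_j]\ge1.
\]
Finally, \eqref{eq:f} and \eqref{eq:PL} give $P_L(\boldsymbol\epsilon)/\rho\ge\prod_j\bigl(P(\epsilon_j)/\rho\bigr)$.
\end{IEEEproof}

\begin{remark}
The factor $\rho^{1-L}$ cannot be increased, since equality holds whenever at most one PER is non-zero. Both theorems also hold for independent links with exchangeable losses, such as a PER drawn at random for each message. Only the weights in \eqref{eq:f} change.
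\end{remark}

\subsection{Accuracy and Computational Complexity}

The bound \eqref{eq:main} requires one sum of $r+1$ terms per user. The outer sum of the refined expression in \cite{TTP} has $\binom{r+L}{L}$ terms after optimisation. The simpler bound also comes with an error estimate.

\begin{theorem}\label{th:acc}
Let $n=\min(K,r)$, $\sigma_j^2=\Var^\circ(f_{\epsilon_j})$ and $\delta=2L^2n^2(3/4)^{n-1}/(qN)$. Then $\delta\le18L^2/(qN)$ and, for arbitrary PERs,
\begin{equation}\label{eq:acc}
0\le P_L(\boldsymbol\epsilon)-B_L(\boldsymbol\epsilon)\le\rho\sum_{i<j}\sigma_i\sigma_j\le\delta,
\qquad
0\le P_L^*(\boldsymbol\epsilon)-\prod_jP^*(\epsilon_j)\le4\delta.
\end{equation}
\end{theorem}
\begin{IEEEproof}
On $[0,1]^L$, the mixed second derivatives of $x_1\cdots x_L$ lie in $[0,1]$ and the pure ones vanish. Taylor's formula at the mean and the Cauchy--Schwarz inequality give, for random variables $Z_j\in[0,1]$,
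\begin{equation}\label{eq:taylor}
\E\prod_jZ_j-\prod_j\E Z_j\le\sum_{i<j}\sqrt{\Var(Z_i)\Var(Z_j)}.
\end{equation}

Put $\kappa=\Var^\circ(g_0^\circ)$. Lemma~\ref{lem:mono2} gives $\Var^\circ(p_{K+d})\le\Var^\circ(g_d^\circ)\le\kappa$, so $\sigma_j^2\le\kappa$ by \eqref{eq:f}. Also, $\E^\circ p_K=\eta_K\eta_r/\eta_N\ge\eta_n>1/4$. By \eqref{eq:tilt},
\[
\Var^*(f_\epsilon)\le\E^*(f_\epsilon-\E^\circ f_\epsilon)^2\le4\kappa,
\qquad
\kappa=\frac{\pi_0}{\E^\circ p_K}-1\le4(\pi_0-\eta_n).
\]

Now $\pi_0=\E\eta_a$, where $a$ has law $h_0$. The variable $c=n-a$ is distributed as the overlap of a fixed and a uniform $n$-subset of $[N]$. Hence $\E\binom ck\le\binom nk(n/N)^k$, and $\E q^c\le(1+(q-1)n/N)^n$. Moreover,
\[
\eta_a-\eta_n\le\sum_{i=a+1}^nq^{-i}=\frac{q^c-1}{q^n(q-1)}.
\]
Since $n/N\le1/2$, the mean value theorem yields
\[
\pi_0-\eta_n\le\frac{n^2}{qN}\Bigl(\frac{q+1}{2q}\Bigr)^{n-1}\le\frac{n^2(3/4)^{n-1}}{qN}.
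\]
Thus $\binom L2\kappa\le\delta$, and \eqref{eq:taylor} gives the upper bounds. Finally, $n^2(3/4)^{n-1}$ is largest at $n=7$, where it is below $9$.
\end{IEEEproof}

\begin{remark}
The refined expression of \cite[Theorem~3.1]{TTP} is the average, over reception patterns, of $\sum_i\mathbb P^{(i)}(\mu,K)\prod_j\mathbb P(m_j-\mu,K-i)$. Here user $j$ holds $m_j$ packets, $\mu$ packets are common to all users, and $\mathbb P^{(i)}(\mu,K)$ is the probability that these have rank $i$. It is exact for $L=2$, where it is therefore at least as good as \eqref{eq:main}. For $L\ge3$, its error need not vanish as $K$ grows.

To see this, fix $q$ and $L\ge3$, take $N=K+1$ and $\epsilon_j=1/N$, and let $K\to\infty$. Our bound is the average of $\rho^{1-L}\prod_j\mathbb P(m_j,K)$. Patterns with no loss contribute equally to both averages, and those in which a user loses two or more packets contribute nothing. Two users lose the same packet with probability $O(1/N)$. In the remaining patterns, $s\ge1$ users lose one packet each, all distinct. The refined term and our term then tend to
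\[
\eta_\infty\,\eta_{s-1}^{\,s-1}(\eta_s/\eta_1)^{L-s}\qquad\text{and}\qquad\eta_\infty\,\eta_1^{\,s-1},
\]
respectively. The first never exceeds the second, and it is strictly smaller for $s=2$, which has positive limiting probability. So the refined expression stays a constant below $B_L$, while $P_L-B_L\to0$.
\end{remark}

\subsection{Negative Correlation between Groups}

Product bounds usually come from association, the property that any two increasing functions of the outcomes have non-negative covariance. The decoding events need not have this property, even with memoryless links.

\begin{theorem}\label{th:groups}
Let $q=2$, $K=6$ and $N=11$. There are PERs $0<\epsilon<\epsilon'<1$ with the following property. Take $n$ users with each PER, and let $D_n$ and $D_n'$ be the events that all users in the respective group decode. For both systematic and non-systematic RLNC, the ratio $\Pr[D_n\cap D_n']/(\Pr[D_n]\Pr[D_n'])$ tends to zero exponentially in $n$.
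\end{theorem}
\begin{IEEEproof}
A $6$-set spans exactly when the other five columns of a $5\times11$ parity-check matrix form a basis. We show that no code maximises both the minimum distance and the number of these bases.

\emph{Codes of distance at least four have at most $287$ bases.} Let $S\subset\F_2^5$ be the set of parity-check columns. No one, two or three of them sum to zero. We first check that $S$ lies in an affine hyperplane missing the origin, which is a special case of \cite{DT}.

Suppose that $v_1,\ldots,v_5\in S$ sum to zero. Their span has $15$ non-zero vectors: the $v_i$, and the ten sums $v_i+v_j$, which are not in $S$. So six elements of $S$ lie outside this span. If $u$ is one of them, each of the other five has the form $u+v_i+v_j$. No two of the five pairs $\{i,j\}$ are disjoint, since the two elements would then sum to some $v_l$. But a family of pairwise intersecting pairs in $[5]$ has at most four members, a contradiction. Minimal dependent subsets of $S$ have at most six elements, so all of them are even. Hence some linear functional equals $1$ on $S$.

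The $16$ points of this affine hyperplane contain $140$ zero-sum quadruples. There are $35$ through each point, $7$ through each pair and one through each triple. Five points are absent from $S$, so by inclusion--exclusion $S$ contains at least $140-5\cdot35+10\cdot7-10=25$ quadruples. Each lies in seven $5$-subsets of $S$, and no $5$-subset contains two. Thus $S$ has at most $\binom{11}5-175=287$ bases. Any $11$ points of the hyperplane do give a code of distance four.

\emph{Some code has $288$ bases.} Let $v_1,\ldots,v_4,z$ be a basis of $\F_2^5$, and put $v_5=v_1+\cdots+v_4$. Take as columns the five pairs $\{v_i,v_i+z\}$ and the vector $w=v_1+v_2$. A basis avoiding $w$ either takes one vector from every pair ($16$ ways), or takes one whole pair and one vector from each of three others ($5\cdot4\cdot8=160$ ways).

To count the bases containing $w$, work modulo $w$. The pairs with $i\ge3$ become the six non-zero vectors of $\langle v_3,v_4,z\rangle$ other than $z$, which contain $16$ independent triples. The other four columns become two copies each of $v_1$ and $v_1+z$. There are $4\cdot16$ bases using one of these four columns and $4\cdot12$ using two. The total is $16+160+64+48=288$.

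\emph{Conclusion.} As $\epsilon\to0$, we have $f_\epsilon=1-O(\epsilon^4)$ for codes of distance at least four, and $f_\epsilon\le1-\epsilon^3$ for all other $\mathbf G$. As $\epsilon'\to1$, the ratio $f_{\epsilon'}/(1-\epsilon')^6$ tends to the number of spanning $6$-sets. There are finitely many matrices, so we can fix $\epsilon<\epsilon'$ such that $f_\epsilon$ and $f_{\epsilon'}$ have no common maximiser. Then
\[
\max_{\mathbf G}(f_\epsilon f_{\epsilon'})<\max_{\mathbf G} f_\epsilon\cdot\max_{\mathbf G} f_{\epsilon'}.
\]
Up to a permutation of coordinates, every $[11,6]$ code occurs in both ensembles with probability at least some $\gamma>0$. Hence $\Pr[D_n]\ge\gamma(\max f_\epsilon)^n$, and likewise for $D_n'$. On the other hand, $\Pr[D_n\cap D_n']\le(\max f_\epsilon f_{\epsilon'})^n$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Theorem~\ref{th:acc} brackets $P_L$ without simulation. We apply it to a non-systematic configuration studied in \cite{TTP}, with $q=2$, $K=5$, $N=7$ and all PERs equal to $0.01$. Here $\rho\approx0.77615$ and $P(\epsilon)\approx0.76268$.

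To bound $\sigma_j$, note that $7(1-p_6)$ is the number of unit vectors in the code. A given unit vector belongs to the code with probability $31/127$, and two given ones with probability $(31\cdot30)/(127\cdot126)$. So the standard deviation of $p_6$ is below $0.15845$. By \eqref{eq:tilt}, $\Var^\circ(p_5)=\E^\circ p_5\,(\pi_0-\E^\circ p_5)$, where $\E^\circ p_5=3072/8001$ and $\pi_0=13/28$. So the standard deviation of $p_5$ is below $0.17563$. The triangle inequality in \eqref{eq:f} gives $\sigma_j<0.010794$.

\begin{table}[h]
\centering
\caption{Bounds on $P_L$ for $q=2$, $K=5$, $N=7$ and $\epsilon=0.01$.}\label{tab:num}
\begin{tabular}{|c|c|c|c|}
\hline
$L$ & $P(\epsilon)^L$ & Lower bound \eqref{eq:main} & Upper bound \eqref{eq:acc}\\ \hline\hline
2 & 0.5817 & 0.7494 & 0.7496\\ \hline
6 & 0.1968 & 0.6987 & 0.7002\\ \hline
10 & 0.0666 & 0.6515 & 0.6556\\ \hline
\end{tabular}
\end{table}

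Table~\ref{tab:num} shows the results. For ten users, the gaps from simulation reported in \cite{TTP} are $0.58$ for the product formula and $0.016$ for the refined expression. The error of \eqref{eq:main} is provably below $0.0041$. In this configuration, nearly all of the correlation is due to the rank of the generator matrix.

\section{Conclusions and Future Work}\label{sec:concl}

Over independent memoryless links, the users of an RLNC multicast satisfy the product inequality even when the generator matrix is known to have full rank, and also when it is systematic. The resulting bounds are asymptotically exact whenever $L^2=o(qN)$. The product inequality can fail for fixed reception patterns, and it can fail between groups of users.

Two questions remain open. First, we have not decided whether the refined expression of \cite{TTP} is always a lower bound for $L\ge3$. Second, by \eqref{eq:tilt}, our two inequalities condition on the success of one extra user, who holds either all $N$ packets or exactly $K$ of them. We do not know whether the product inequality holds when that user holds an intermediate number.

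\section*{Appendix A}
\section*{Proof of Lemma~\ref{lem:bin}}

Throughout, $q=2$. Since $g_d$ is not constant, $1\le d<r$. We bound the density of bases in a binary matrix from above, bound $\lambda$ from below, and compare the two.

\emph{Step 1: density of bases.} For $u,v\ge1$, let $\Delta(u,v)$ be the largest possible fraction of non-singular $u\times u$ submatrices in a binary $u\times(u+v)$ matrix. We use the following results of Alon \cite[Corollary~2.4 and Lemma~2.5]{Alon}. The function $\Delta$ is symmetric and non-increasing in each argument. Moreover, $u$ independent samples from any distribution on $\F_2^u$ form a basis with probability at most $2/3$ if $u=2$, and at most $24/49$ if $u=3$. Sampling columns with replacement therefore gives
\begin{equation}\label{eq:alon}
\Delta(2,v)\le\frac{\lfloor(v+2)^2/3\rfloor}{\binom{v+2}2},\qquad
\Delta(3,v)\le\frac{\lfloor4(v+3)^3/49\rfloor}{\binom{v+3}3}.
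\end{equation}
We claim that
\begin{equation}\label{eq:Delta}
\Delta(u,v)\le\frac56\quad\text{and}\quad\Delta(u,v)\le2\eta_u\frac v{v-1}\qquad\text{for } 2\le u\le v.
\end{equation}
The first bound follows from $\Delta(2,2)\le5/6$. For $u=2$, the second follows from $\frac23\cdot\frac{v+2}{v+1}\le\frac34\cdot\frac v{v-1}$. For $u\ge3$, it suffices to show that $\frac{v-1}{2v}\Delta(3,v)\le\eta_v$. For $v\le7$, \eqref{eq:alon} gives
\[
\begin{array}{c|ccccc}
v&3&4&5&6&7\\ \hline
\Delta(3,v)\le&17/20&28/35&41/56&59/84&81/120\\
\frac{v-1}{2v}\Delta(3,v)\le&0.2834&0.3000&0.2929&0.2927&0.2893\\
\eta_v\ge&0.3281&0.3076&0.2980&0.2933&0.2910
\end{array}
\]
For $v\ge8$, dropping the floor in \eqref{eq:alon} gives
\[
\frac{v-1}{2v}\Delta(3,v)\le\frac{12}{49}\Bigl(1+\frac{2v^2+v-9}{v(v+1)(v+2)}\Bigr)\le\frac{12}{49}\cdot\frac{847}{720}<0.2882<\eta_v.
\]
Indeed, the inner fraction equals $127/720$ at $v=8$, and it is at most $\frac{2v+1}{(v+1)(v+2)}\le\frac{19}{110}<\frac{127}{720}$ for $v\ge9$. This proves \eqref{eq:Delta}.

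\emph{Step 2: lower bounds on $\lambda$.} Use the function $\Phi$ and the constant $\theta$ from the proof of Lemma~\ref{lem:mono}, with $e=d$. The law $h_d$ has mean $K(r-d)/N$. Let $\bar\eta$ be the mean of $\eta_a$ under the law proportional to $a\,h_0(a)$, and put $n=\min(K,d)$. Then
\begin{equation}\label{eq:bar}
\pi_0\ge\bar\eta\ge\eta_{\min(K,r)},\qquad \bar\eta\ge\eta_n\pi_d.
\end{equation}
The first two inequalities hold because $\eta_a$ is decreasing and $a\le\min(K,r)$. They imply the third when $n=K$.

For the case $n=d$, note from \eqref{eq:pi} that $\eta_d\pi_d=\E\eta_b$, where $b$ is the number of coded packets in a uniform $(K+d)$-set. Hence $\eta_d\pi_d\le\eta_1\pi_1$. For $d=1$, the law of $b$ is proportional to $\binom K{b-1}\binom rb$. The law defining $\bar\eta$ is proportional to
\[
b\binom Kb\binom rb=(K-b+1)\binom K{b-1}\binom rb,
\]
so it is stochastically smaller. Thus $\bar\eta\ge\eta_1\pi_1$, which completes \eqref{eq:bar}.

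By \eqref{eq:cov},
\[
\Cov^*(g_0,g_d)=\E a_0\cdot\E\frac{\Phi(\hat a_0,\hat a_0)}{\hat a_0},\qquad
\Var^*(g_d)=\E a_d\cdot\E\frac{\Phi(\hat a_d,\hat a_d+d)}{\hat a_d}.
\]
The size-biased coupling of Lemma~\ref{lem:couple}, with \eqref{eq:a} and \eqref{eq:b}, gives $\lambda\ge\E a_0/\E a_d$. Here $\E a_0=(Kr/N)\,\bar\eta/\pi_0$. Also $\E a_d\le K(r-d)/N$, because the weight $\eta_{a+d}$ is decreasing in $a$. Therefore
\begin{equation}\label{eq:L1}
\Lambda:=\frac{\lambda\pi_0}{\bar\eta}\ge\frac r{r-d}.
\end{equation}

For a second bound, let $K\ge2$ and use the other coupling, in which $a_d\le a_0\le a_d+d$. If $a_d<a_0$, then \eqref{eq:a}, \eqref{eq:b} and $a_0\le K$ give $\Phi(a_0,a_0)\ge\frac K{K-1}\Phi(a_d,a_d+d)$. If $a_d=a_0$, then \eqref{eq:b} gives the same inequality with the factor $\theta^d$. Hence
\begin{equation}\label{eq:L2}
\Lambda\ge\lambda\ge\min\Bigl(\frac K{K-1},\,\theta^d\Bigr).
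\end{equation}

\emph{Step 3: comparison.} By definition, $p_K\le\Delta(K,r)$. Drawing a uniform $K$-set inside a uniform $(K+d)$-set shows that $p_K\le\Delta(K,d)\,p_{K+d}$. The lemma asks for $p_K\le2\Lambda\bar\eta$ and $p_K\le2\Lambda(\bar\eta/\pi_d)\,p_{K+d}$. By \eqref{eq:bar}, it suffices to prove
\begin{equation}\label{eq:goal}
\Delta(K,r)\le2\Lambda\,\eta_{\min(K,r)}\qquad\text{and}\qquad\Delta(K,d)\le2\Lambda\,\eta_n.
\end{equation}
Since $\Lambda\ge1=2\eta_1$, both hold if $K=1$, and the second holds if $d=1$. For $K\ge2$, the first follows from \eqref{eq:Delta}, because $\Lambda\ge r/(r-1)$ and $r\le\max(K,r)$.

It remains to prove the second inequality for $K,d\ge2$. Put $\ell=\max(K,d)$. By \eqref{eq:Delta}, we are done if $\Lambda\ge\ell/(\ell-1)$. This holds by \eqref{eq:L1} if $r\le d\ell$, and it holds if $\Lambda\ge K/(K-1)$. In view of \eqref{eq:L2}, we may therefore assume that $r>d\ell$ and $\Lambda\ge\theta^d$. Then $r>K+d$ and
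\[
\theta\ge1+\frac13\Bigl(1-\frac{K+d-1}{d\ell}\Bigr)\ge
\begin{cases}13/12&\text{if } d=2,\\ 10/9&\text{if } d\ge3.\end{cases}
\]
So $2\Lambda\eta_n\ge2\eta_d\theta^d$, and this is at least
\[
\tfrac34\bigl(\tfrac{13}{12}\bigr)^2,\qquad \tfrac{21}{32}\bigl(\tfrac{10}9\bigr)^3,\qquad 0.577\bigl(\tfrac{10}9\bigr)^4
\]
for $d=2$, $d=3$ and $d\ge4$, respectively. Each of these exceeds $0.87$, while $\Delta(K,d)\le5/6$. This proves \eqref{eq:goal} and the lemma.\hfill$\blacksquare$

\end{document}
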